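# Minimax Estimation of the MAMAR Approximation to a Large Dynamic Covariance Matrix with Weakly Identified Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Li and Linton approximate a large dynamic covariance matrix by model averaging marginal regression (MAMAR) and estimate the approximation at the univariate nonparametric rate. They require the Gram matrices of the marginal regressions to be uniformly nonsingular, which fails whenever a coordinate has a constant conditional mean. We determine what is achievable when the optimal weights are only assumed bounded. We consider geometrically mixing data with sub-Gaussian coordinates, twice differentiable marginal regressions, and a fixed number $p\ge2$ of conditioning variables whose density is bounded above and below. The dimension satisfies $n^{1/4}\le d\le\exp(n^{1/5})$, and the sparsity index $c_d$ obeys a growth condition. Under exact sparsity the minimax rate in operator norm is $c_d(\log d/n)^{1/5}$, so the univariate exponent $2/5$ is halved. Under $\ell_q$ sparsity with $d$ polynomial in $n$, the rate is $c_dn^{-6(1-q)/\{5(6-q)\}}$ up to a factor $\log n$. The lower bounds hold for independent, conditionally Gaussian data whose weights are all zero or one, and they also hold for the inverse matrix.

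*Keywords*: dynamic covariance matrix, MAMAR, minimax lower bound, sparsity, weak identification.

## 1 Introduction

Mean-variance portfolio choice (Markowitz, 1952) requires the covariance matrix of asset returns and its inverse. When the number of assets $d$ is large relative to the sample size $n$, a common remedy is to assume sparsity and threshold the sample covariance matrix (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009; Cai and Liu, 2011). If each row satisfies $\sum_j|\sigma_{ij}|^q\le c_d$ with $0\le q<1$, the operator norm error is of order $c_d(\log d/n)^{(1-q)/2}$. Cai and Zhou (2012) prove a matching lower bound. Chen, Xu and Wu (2013) and Chen and Leng (2016) extend thresholding to matrices that vary with one index.

Chen, Li and Linton (2017), henceforth CLL, treat the covariance matrix $\mathbf\Sigma_0(u)$ of $X_{t+1}$ given a $p$-dimensional vector $U_t=u$. To avoid $p$-dimensional smoothing they use the MAMAR method of Li, Linton and Lu (2015), which Chen *et al* (2016) apply to portfolio choice. It replaces the regression function of a response $Y$ by the best affine combination $Y^\star(u)$ of its $p$ univariate regressions. The resulting proxy for $\mathbf\Sigma_0(u)$ is

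$$\mathbf\Sigma^\star(u)=[\sigma^\star_{ij}(u)]_{d\times d},\qquad \sigma^\star_{ij}=(X_iX_j)^\star-X_i^\star X_j^\star. \tag{1.1}$$

With the best bandwidths, Theorem 1 of CLL estimates $\mathbf\Sigma^\star(u)$ and its inverse at the rate

$$c_d\{\log(d\vee n)/n\}^{2(1-q)/5}. \tag{1.2}$$

This theorem relies on their Assumption 2(ii), which bounds from below the eigenvalues of the Gram matrix of the marginal regressions. (Numbering refers to the September 2017 version.) Every conditioning variable must therefore predict every $X_i$ and every $X_iX_j$. The assumption excludes all models with zero conditional mean, including the three simulation designs of CLL. One would like to weaken it to one of its consequences, namely that the weights are bounded.

We show that no estimator retains the rate (1.2) after this weakening, and we identify the exponent that replaces $2(1-q)/5$. It is

$$\gamma=\gamma(q)=\frac{6(1-q)}{5(6-q)}. \tag{1.3}$$

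Under the assumptions of Section 3.1, the minimax rate is $c_d(\log d/n)^{1/5}$ for $q=0$. For $q>0$ and polynomially growing $d$, it is $c_dn^{-\gamma}$ up to a factor $\log n$. The exponent $1/5$ is that of unrestricted twice differentiable regression in *six* dimensions (Stone, 1982), although the proxy is built from univariate functions and two conditioning variables suffice for the lower bound.

The cause is a suppressor variable, one that matters jointly but has almost no marginal effect. Suppose that its marginal regression is a narrow bump of height $H$, and so has variance of order $H^{5/2}$. A perturbation of the model of size $H^{5/2}$ can then move its weight from one to zero, which moves the proxy by $H$. Perturbations of order $\sqrt{\log d/n}$ cannot be located among $d$ coordinates, and this gives the exponent $1/5$. For $q>0$ one must also find how many entries can be unstable together. The key is a structural fact: sparsity of (1.1) forces a *single* conditioning variable to account for all pervasive co-movement in $X$.

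Impossibility results under weak identification are well known (c.f., Dufour, 1997; Kaji, 2021). Here the weights cannot be estimated uniformly consistently, but the proxy can, and the question is how fast. We know of no earlier minimax lower bound for the MAMAR approximation, or of an upper bound for (1.1) that allows degenerate Gram matrices.

Section 2 defines the target and an estimator. Section 3 states the results, Section 4 constructs the least favourable examples, and Section 5 concludes. Proofs are in Appendices A and B. We observe $n$ pairs $(U_t,X_{t+1})$. From now on $(U,X)$ is a generic pair and subscripts denote coordinates. We write $\mathsf E_n$ for the sample mean, $\|\cdot\|_2$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms, and $|\cdot|$ for the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|_O$ and $\|\cdot\|_F$, and $\mathbf 1$ is a vector of ones. The symbol $\lesssim$ hides constants that do not depend on $n$, $d$, $c_d$ or the distribution. Finally,

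$$\epsilon=\sqrt{\log d/n},\qquad \ell=\log^2n.$$

## 2 Estimation methodology

### 2.1 The MAMAR approximation with degenerate marginal regressions

Let $\mathcal Y=\{X_i,\ X_iX_j:1\le i,j\le d\}$. For $Y\in\mathcal Y$, put $g_k(x)=\mathsf E(Y|U_k=x)-\mathsf EY$ and $\omega_{kl}=\mathsf E[g_k(U_k)g_l(U_l)]$. The optimal weights $a_1,\dots,a_p$ and the approximation are given by

$$\sum_{l=1}^p\omega_{kl}a_l=\omega_{kk}\quad(1\le k\le p),\qquad Y^\star(u)=\mathsf EY+\sum_{k=1}^pa_kg_k(u_k). \tag{2.1}$$

We set $a_k=0$ when $g_k\equiv0$. Under Assumption 1(iii) below the other weights are unique, by (A.1). The residual $R=Y-Y^\star(U)$ is orthogonal to the constants and to each $g_k(U_k)$. For $Y=X_i$ we write $a_{i,k}$ and $g_{i,k}$.

### 2.2 Constrained semiparametric shrinkage estimation

We modify the two-stage method of CLL by undersmoothing, constraining the weights, and letting the threshold depend on the entry. Entry-dependent thresholds are due to Cai and Liu (2011). Ours measure instability of the weights.

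STAGE 1. Divide $[0,1]$ into $1/h=\lceil\epsilon^{-2/3}\rceil$ equal cells. Let $\widehat\Pi_k$ be the empirical least squares projection onto the functions of $u_k$ that are affine on each cell. Put $\widehat g_k=\widehat\Pi_kY-\mathsf E_nY$.

STAGE 2. With $M$ as in Assumption 2, let $\widehat a$ minimise $\|Y-\mathsf E_nY-\sum_ka_k'\widehat g_k\|_n$ over $a'\in[-M,M]^p$. Put $\widehat Y(u)=\mathsf E_nY+\sum_k\widehat a_k\widehat g_k(u_k)$ and $\widehat R=Y-\widehat Y(U)$.

Next compute

$$\widehat S(Y)=\epsilon^{1/4}+\max_k\big(\|\widehat\Pi_k\widehat R\|_n-\ell\|\widehat g_k\|_n\big)_+,\qquad \widehat\delta(Y)=\epsilon\min\{1,\ell\widehat S(Y)\}. \tag{2.2}$$

Thus $\widehat S(Y)$ is large when a variable with a weak marginal effect predicts the residual. Let $\widehat\sigma_{ij}=\widehat{X_iX_j}-\widehat X_i\widehat X_j$. The estimator $\widetilde{\mathbf\Sigma}(u)$ has entries

$$\widetilde\sigma_{ij}=\operatorname{sgn}(\widehat\sigma_{ij})(|\widehat\sigma_{ij}|-\rho_{ij})_+,\qquad \rho_{ij}=C_0\{\widehat\delta(X_iX_j)+\widehat\delta(X_i)+\widehat\delta(X_j)\}^{2/5},$$

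where $C_0$ is a sufficiently large constant depending on $p$ and $M$. The estimator uses neither $q$ nor $c_d$.

## 3 Large sample theory

### 3.1 Technical assumptions

The numbers $p\ge2$, $0\le q<1$ and $M>1$ are fixed.

ASSUMPTION 1. (i) The pairs $(U_t,X_{t+1})$ are strictly stationary, with $\alpha$-mixing coefficients $\alpha_j\le e^{-j/M}$.

(ii) $\max_i\mathsf E\exp(X_i^2/M)\le M$.

(iii) $U$ has a density $f$ on $[0,1]^p$ with $M^{-1}\le f\le M$.

ASSUMPTION 2. (i) For all $Y\in\mathcal Y$ and all $k$, the function $x\mapsto\mathsf E(Y|U_k=x)$ and its first two derivatives are continuous and bounded by $M$.

(ii) For all $Y\in\mathcal Y$, $\max_k|a_k|\le M$.

(iii) $\sup_u\max_i\sum_j|\sigma^\star_{ij}(u)|^q\le c_d$, with $0^0=0$.

ASSUMPTION 3. $n^{1/4}\le d\le\exp(n^{1/5})$ and $11\le c_d\le(n/\log d)^\gamma$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2. Let $\mathcal P_+$ be the subclass on which $\inf_u\lambda_{\min}(\mathbf\Sigma^\star(u))\ge1/M$.

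The mixing, moment, smoothness and sparsity conditions correspond to those of CLL. Assumption 2(ii) replaces their eigenvalue condition, which implies it through (2.1) for a suitable $M$. Assumption 1(iii) concerns the joint density, whereas CLL impose smoothness and positivity on the marginal densities. Our examples have uniform marginals, so the lower bounds hold under either version.

### 3.2 Asymptotic properties

Let $u^\circ=(1/2,\dots,1/2)^\intercal$ and

$$\underline\tau=\max\Big\{\Big(\frac{\log d}n\Big)^{1/5},\ n^{-\gamma}\Big\},\qquad \overline\tau=\min\Big\{\Big(\frac{\log d}n\Big)^{(1-q)/5},\ \Big(\frac{\log d\,\log^4n}{n}\Big)^{\gamma}\Big\}.$$

**THEOREM 1.** *Suppose that Assumption 3 holds and that $M$ exceeds an absolute constant. There is $c>0$ such that the following hold for all large $n$.*

*(i) With the infimum taken over all estimators,*

$$\inf_{\check{\mathbf\Sigma}}\sup_{\mathsf P\in\mathcal P_+}\mathsf P\Big(\|\check{\mathbf\Sigma}-\mathbf\Sigma^\star(u^\circ)\|_O\ge c\,c_d\underline\tau\Big)\ge\frac12. \tag{3.1}$$

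*The same bound holds for estimating $\mathbf\Sigma^\star(u^\circ)^{-1}$. Both bounds persist if the pairs are independent, $X$ is Gaussian given $U$, the density $f$ is known, and every weight is $0$ or $1$.*

*(ii) If $f$ is fixed to be $1+\frac12\sin(6\pi u_1)\sin(6\pi u_2)$, part (i) holds with $n^{-\gamma}$ replaced by $n^{-(1-q)/(5-q)}$ in $\underline\tau$. If also $\mathsf E(X|U)=0$, it holds with $\underline\tau$ replaced by $(\log d/n)^{1/5}$.*

**THEOREM 2.** *Suppose that Assumption 3 holds. There is a constant $C$ such that*

$$\sup_{\mathsf P\in\mathcal P}\mathsf P\Big(\sup_{u\in[0,1]^p}\|\widetilde{\mathbf\Sigma}(u)-\mathbf\Sigma^\star(u)\|_O>Cc_d\overline\tau\Big)\to0. \tag{3.2}$$

*If $c_d\overline\tau\to0$, the same holds for the inverses, uniformly over $\mathcal P_+$.*

For $q=0$ we have $\underline\tau=\overline\tau=(\log d/n)^{1/5}$, so the minimax rate is determined up to constants, both at $u^\circ$ and uniformly in $u$. For $q>0$ and $\log d=O(\log n)$ we have $\overline\tau/\underline\tau=O(\log n)$. Since $\gamma<2(1-q)/5$ for every $q$, the rate (1.2) does not extend to $\mathcal P_+$. This does not contradict CLL, because our examples violate their eigenvalue condition.

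The second rate in $\overline\tau$ rests on the following result.

**PROPOSITION 1.** *For each $\mathsf P\in\mathcal P$ there is an index $k_0$ such that*

$$\sum_{i=1}^d\sum_{l\ne k_0}\|a_{i,l}g_{i,l}\|_2^2\lesssim c_d,\qquad \big\|\mathsf E\,\mathsf{Var}(X|U_{k_0})\big\|_O\lesssim c_d. \tag{3.3}$$

This also shows how restrictive the eigenvalue condition is. If the conditioning variables are independent, that condition makes all weights equal to one and bounds all $\|g_{i,l}\|_2$ from below. Then (3.3) forces $c_d\gtrsim d$, and there is no sparsity.

## 4 Least favourable examples

### 4.1 A regression function with an unstable weight

Let $J$ be a power of two. There are signs $\varsigma_1,\dots,\varsigma_J$, with $\varsigma_1=1$, such that $|\sum_s\varsigma_se^{\mathrm isx}|\le\sqrt{2J}$ for all real $x$. These are the Rudin–Shapiro signs (Rudin, 1959). Put $\kappa=1/(4\sqrt J)$ and

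$$\phi_s(x)=\sqrt2\sin(6\pi sx),\qquad \chi(x)=1+\cos(2\pi x),\qquad f(u)=1+\kappa\sum_{s=1}^J\varsigma_s\phi_s(u_1)\phi_s(u_2).$$

The product formula for sines gives $|f-1|\le2\kappa\sqrt{2J}=2^{-1/2}$. Hence $f$ is a density with uniform marginals and $1/4\le f\le2$. The variables $U_3,\dots,U_p$ are independent of everything else and play no role.

Fix a smooth even function $\psi$ supported on $[-1/2,1/2]$, with $\int\psi=0$ and $\psi(0)=\|\psi\|_\infty=1$. For small $H>0$ let

$$B(x)=H\psi\big((x-\tfrac12)/\sqrt H\big),\qquad w=\int_0^1B^2\asymp H^{5/2}.$$

The first two derivatives of $B$ are bounded uniformly in $H$. Given $0<r\le1/2$, let $z$ be the smaller root of

$$(1-\kappa^2)\,z\,(\kappa r-z)=w. \tag{4.1}$$

In both examples below, $H\to0$ and $(\kappa r)^2\gtrsim H^q$. For large $n$ the root therefore exists and satisfies

$$0<z\le\kappa r/2,\qquad z\le3w/(\kappa r)\le H. \tag{4.2}$$

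For $1\le s\le J$ and $\theta\in\{0,1\}$, define $r_\theta=(1-\kappa^2)r+\theta\kappa z\le r$ and

$$V_{s,\theta}(u)=r\{\phi_s(u_1)-\kappa\varsigma_s\phi_s(u_2)\}+G_{s,\theta}(u_2),\qquad G_{s,\theta}=B+\theta z\varsigma_s\phi_s. \tag{4.3}$$

Changing $\theta$ moves $V_{s,\theta}$ by only $O(z)$. Lemma 1 in Appendix A shows that it removes the whole bump $B$ from the MAMAR approximation. The factor $\chi$, which vanishes at $1/2$, is used to obtain the bounds for the inverse.

### 4.2 Two families of dynamic covariance matrices

Each example specifies a vector $Z$ that is Gaussian given $U$. To obtain $X$, repeat each coordinate of $Z$ exactly $b=\lfloor c_d/11\rfloor$ times, pad with zeros to length $d$, and add independent $\mathsf N(0,\mathbf I_d)$ noise. If $\mathbf\Sigma_Z^\star$ is the proxy (1.1) for $Z$, then

$$\mathbf\Sigma^\star(u)=\mathbf I_d+\operatorname{diag}\big\{\mathbf\Sigma_Z^\star(u)\otimes\mathbf 1_b\mathbf 1_b^\intercal,\ \mathbf 0\big\}. \tag{4.4}$$

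The $n$ pairs are independent, and $c_0>0$ is a small constant.

EXAMPLE 4.1. (Zero conditional mean) Take $J=1$, $r=1/4$, $H=c_0(\log d/n)^{1/5}$ and $N=\lfloor d/b\rfloor$. For $\theta\in\{0,1\}^N$, let $Z_1,\dots,Z_N$ be independent given $U=u$, with

$$Z_j\sim\mathsf N\big(0,\ \chi(u_1)\{1+V_{1,\theta_j}(u)\}\big).$$

Here $|V_{1,\theta_j}|\le1/2$ for large $n$. The true matrix $\mathbf\Sigma_0(u)$ is block diagonal, and its entries have bounded second derivatives. As $\theta$ varies, $\mathbf\Sigma_0$ changes in operator norm by $O(c_d\sqrt{\log d/n})$, whereas its proxy changes by order $c_d(\log d/n)^{1/5}$.

EXAMPLE 4.2. (Many weak suppressors) Let $q>0$ and $H=c_0n^{-1/(5-5q/6)}$. Let $K$ be the largest power of $64$ not exceeding $H^{-q}$, and put $J=K^{1/6}$ and $r=J/(2\sqrt K)$. Assign to each $j\le K$ a frequency $s(j)\le J$, using each frequency $K/J$ times. For $\theta\in\{0,1\}^K$, let $V=(V_{s(j),\theta_j})_{j\le K}$ and

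$$\mathbf\Lambda(u)=\mathbf I_K-\chi(u_1)\mathsf{Var}(V|U_1=u_1)+\tfrac32\big\{\mathsf E(VV^\intercal)-\mathsf E(VV^\intercal|U_2=u_2)\big\}.$$

Given $U=u$, the vector $Z\in\mathbb R^{2K}$ has mean $(\mathbf 1^\intercal,\chi(u_1)V(u)^\intercal)^\intercal$ and covariance matrix $\chi(u_1)\mathbf\Gamma_\theta(u)$, where

$$\mathbf\Gamma_\theta(u)=\begin{pmatrix}\mathbf I_K&-2B(u_2)\mathbf 1\mathbf 1^\intercal\\-2B(u_2)\mathbf 1\mathbf 1^\intercal&\mathbf\Lambda(u)/f(u)\end{pmatrix}.$$

The choice of $\mathbf\Lambda$ cancels terms that would otherwise destroy the sparsity of the proxy. The *fixed-design version* of this example takes $H=c_0n^{-1/(5-q)}$ and $J=1$, with $K$ and $r$ defined by the same formulae.

Some bound on the weights is necessary even for consistency. In Example 4.1 with $q=0$, delete $B$ and let $z\downarrow0$ freely, so that the laws merge. If $\theta_j=0$, the approximation of $Y=Z_j^2$ is $\mathsf E(Y|U_1)$. If $\theta_j=1$, then $\phi_1(U_2)$ lies in the span of the marginal regressions, and by the calculation in Lemma 1 its inner product with $Y-\mathsf E(Y|U_1)$ is $(1-\kappa^2)(z-\kappa r)$. The two proxies therefore stay a fixed distance apart in the supremum norm.

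## 5 Conclusion and extension

With bounded weights and no eigenvalue condition, the MAMAR approximation to a sparse covariance matrix cannot be estimated at the univariate rate. Under Assumptions 1–3 we have found its minimax rate for exact sparsity, and its minimax exponent for $\ell_q$ sparsity in polynomial dimension.

Two questions remain for $q>0$. First, our bounds differ by powers of $\log n$ and $\log d$, so they do not determine the exponent when $\log d$ grows like a power of $n$. Second, the least favourable density in Example 4.2 oscillates increasingly fast. For a fixed smooth density, Theorem 1(ii) still excludes (1.2), but we have not proved a matching upper bound.

## Appendix A: Proofs of the main theorems

Throughout, $n$ is large. We use two consequences of Assumption 1(iii). For centred functions $v_k(U_k)$, and for a univariate $v$ with $\|v\|_\infty+\|v''\|_\infty\lesssim1$,

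$$\Big\|\sum_kv_k\Big\|_2^2\ge M^{-2}\sum_k\|v_k\|_2^2,\qquad \|v\|_\infty\lesssim\|v\|_2^{4/5}. \tag{A.1}$$

The first follows by comparing variances under $f$ and under Lebesgue measure (c.f., Stone, 1985). For the second, compare $v$ with a tangent line on an interval of length $t$. This gives $\|v\|_\infty\lesssim t^{-1/2}\|v\|_2+t^2$, and we take $t=\min\{1,\|v\|_2^{2/5}\}$.

Let $\Pi_k$ be the population version of $\widehat\Pi_k$, and let

$$S(Y)=\epsilon^{1/4}+\max_k\big(\|\Pi_kR\|_2-\ell\|g_k\|_2\big)_+,\qquad\delta(Y)=\epsilon\min\{1,\ell S(Y)\}.$$

The following lemmas are proved in Appendix B.

**LEMMA 1.** *In the setting of Section 4.1, suppose that $\mathsf E(Y|U)=\chi(U_1)\{\mu+V_{s,\theta}(U)\}$ for a constant $\mu$. Then the weights of $Y$ are $(1,1-\theta,0,\dots,0)$, and*

$$Y^\star(u)=\chi(u_1)\{\mu+r_\theta\phi_s(u_1)\}+(1-\theta)B(u_2).$$

*The same holds with $B$ replaced by $-B$ throughout.*

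**LEMMA 2.** *In either version of Example 4.2, $\mathbf\Gamma_\theta\succeq\mathbf I/4$ and $\|\mathbf\Gamma_\theta-\mathbf\Gamma_{\theta'}\|_F^2\lesssim Kz^2$, uniformly in $u,\theta,\theta'$. All weights are $0$ or $1$, and Assumption 2(i) holds with an absolute constant. With $x_j=\chi(u_1)r_{\theta_j}\phi_{s(j)}(u_1)$ and $y=B(u_2)(\mathbf 1-\theta)$,*

$$\mathbf\Sigma^\star_Z(u)=\chi(u_1)\mathbf I_{2K}-\begin{pmatrix}\mathbf 0&2\cdot\mathbf 1y^\intercal\\2y\mathbf 1^\intercal&xy^\intercal+yx^\intercal+yy^\intercal\end{pmatrix}. \tag{A.2}$$

**LEMMA 3.** *Under Assumption 3, with probability tending to one uniformly over $\mathcal P$, every $Y\in\mathcal Y$ satisfies*

$$\|\widehat Y-Y^\star\|_\infty\lesssim\delta(Y)^{2/5},\qquad \delta(Y)/2\le\widehat\delta(Y)\le2\delta(Y),$$

*with a constant depending only on $p$ and $M$.*

**PROOF OF THEOREM 1.** We use Fano's inequality in the following form (Tsybakov, 2009, Chapter 2). Suppose that $|\Theta|\ge16$ laws have pairwise Kullback–Leibler divergences at most $\frac14\log|\Theta|$, and that their parameters are pairwise at least $2t$ apart. Then every estimator errs by at least $t$, with probability at least $1/2$, under one of these laws.

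For two Gaussian laws with covariance matrices $\mathbf\Gamma,\mathbf\Gamma'\succeq\mathbf I/4$ and mean difference $m$, the sum of the two divergences is

$$\tfrac12\mathsf{Tr}\{\mathbf\Gamma^{-1}(\mathbf\Gamma-\mathbf\Gamma')\mathbf\Gamma'^{-1}(\mathbf\Gamma-\mathbf\Gamma')\}+\tfrac12m^\intercal(\mathbf\Gamma^{-1}+\mathbf\Gamma'^{-1})m\le8\|\mathbf\Gamma-\mathbf\Gamma'\|_F^2+4|m|^2. \tag{A.3}$$

We apply this to $Z/\sqrt{\chi(U_1)}$ given $U$. Passing from $Z$ to $X$ cannot increase a divergence. In both examples the conditional means and variances of the coordinates are bounded, so Assumption 1 holds with an absolute constant.

*Example 4.1.* By Lemma 1, the weights are $0$ or $1$, and $\mathbf\Sigma_Z^\star(u)$ is diagonal with entries

$$\chi(u_1)\{1+r_{\theta_j}\phi_1(u_1)\}+(1-\theta_j)B(u_2)\in[-H,4].$$

The marginal regressions, given in (B.2), satisfy Assumption 2(i). By (4.4), the row sums in Assumption 2(iii) are at most $1+4b\le c_d$. Assumption 3 gives $bH\le c_0\le1/2$, so $\mathbf\Sigma^\star(u)\succeq\mathbf I/2$. The laws therefore belong to $\mathcal P_+$.

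Let $\Theta$ consist of the $N$ standard basis vectors. Since $11b\le n^{1/5}\le d^{4/5}$, we have $N\ge d^{1/5}$. By (A.3) and (4.2), the pairwise divergences of the samples are $O(nz^2)=O(c_0^5\log d)$. This is at most $\frac14\log N$ for small $c_0$. Moreover $\mathbf\Sigma_Z^\star(u^\circ)=H\operatorname{diag}(\mathbf 1-\theta)$, so the matrices $\mathbf\Sigma^\star(u^\circ)$ are pairwise $bH$ apart. This proves the lower bound of order $c_d(\log d/n)^{1/5}$, which is all that is needed for $q=0$.

*Example 4.2.* In both versions $2Kb\le c_dH^{-q}=O(n^{1/(5-q)})=o(d)$, so the construction fits in dimension $d$. The entries of the block matrix in (A.2) are at most $4H$ in absolute value. Hence the row sums in Assumption 2(iii) are at most

$$1+b\{2+2K(4H)^q\}\le11b\le c_d.$$

Also $bKH\le c_dH^{1-q}\le(\log d)^{-\gamma}\to0$, so $\mathbf\Sigma^\star(u)\succeq(1-8bKH)\mathbf I\succeq\mathbf I/2$. With Lemma 2, this places the laws in $\mathcal P_+$.

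The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $\Theta\subset\{0,1\}^K$ with $|\Theta|\ge2^{K/8}$ and pairwise Hamming distances at least $K/8$. By Lemma 2 and (A.3), the pairwise divergences are $O(nKz^2)$. Since $(\kappa r)^2=J/(64K)$, (4.2) gives

$$nz^2\lesssim nH^5K/J\le c_0^4$$

in both versions. The divergence condition thus holds for small $c_0$. The upper right block of (A.2) shows that the matrices $\mathbf\Sigma^\star(u^\circ)$ are pairwise separated by at least

$$2bH\sqrt K\,|\theta-\theta'|\ge bKH/\sqrt2\gtrsim c_dH^{1-q}.$$

This is of order $c_dn^{-\gamma}$, or of order $c_dn^{-(1-q)/(5-q)}$ in the fixed-design version.

*The inverse.* Since $\chi(1/2)=0$, both examples have $\|\mathbf\Sigma^\star(u^\circ)\|_O\le2$. For two such matrices, the identity $\mathbf A-\mathbf A'=\mathbf A(\mathbf A'^{-1}-\mathbf A^{-1})\mathbf A'$ gives $\|\mathbf A^{-1}-\mathbf A'^{-1}\|_O\ge\|\mathbf A-\mathbf A'\|_O/4$. The same families therefore prove the bounds for the inverse. □

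**PROOF OF PROPOSITION 1.** Let $x_k(u_k)=(a_{i,k}g_{i,k}(u_k))_{i\le d}$, so that $X^\star=\mathsf EX+\sum_kx_k$. The entries of $\mathbf\Sigma^\star$ are bounded, so Assumption 2(iii) gives $\sup_u\|\mathbf\Sigma^\star(u)\|_O\lesssim c_d$.

Let $\mathsf C_k$ be the operator that subtracts from a function of $u$ its average over $u_k$, taken under the law of $U_k$ with the other arguments fixed. The functions $(X_iX_j)^\star$ are additive. Hence, for $k\ne l$,

$$\mathsf C_k\mathsf C_l\mathbf\Sigma^\star=-(x_kx_l^\intercal+x_lx_k^\intercal).$$

The right side has operator norm $|x_k^\intercal x_l|+|x_k||x_l|$. So the numbers $L_k=\sup_{u_k}|x_k(u_k)|$ satisfy $L_kL_l\lesssim c_d$ for $k\ne l$. Relabel so that $L_1$ is the largest, take $k_0=1$, and put $y=\sum_{l\ne1}x_l$. Then

$$\sum_{l\ne1}L_l^2\lesssim c_d,\qquad L_1\sup_u|y(u)|\lesssim c_d. \tag{A.4}$$

This proves the first claim.

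Let $R=X-X^\star(U)$. The function $\mathsf E(R_i|U_1)=(1-a_{i,1})g_{i,1}-\mathsf E(y_i|U_1)$ is orthogonal to $g_{i,1}$. Its squared norm therefore equals $-\mathsf E[y_i\mathsf E(R_i|U_1)]$, and so $\|\mathsf E(R_i|U_1)\|_2\le\|y_i\|_2$. By (A.4),

$$\|\mathsf E(Rx_1^\intercal)\|_O\le L_1\mathsf E|\mathsf E(R|U_1)|\le L_1\sup_u|y(u)|\lesssim c_d.$$

The approximation preserves expectations, so $\mathsf E\mathbf\Sigma^\star(U)=\mathsf E(XX^\intercal)-\mathsf E(X^\star X^{\star\intercal})$. Substituting $X=X^\star+R$ gives

$$\mathsf E(R+y)(R+y)^\intercal=\mathsf E\mathbf\Sigma^\star(U)+\mathsf E(yy^\intercal)-\mathsf E(Rx_1^\intercal)-\mathsf E(x_1R^\intercal).$$

Each term on the right has norm $O(c_d)$. As $R+y$ differs from $X$ by a function of $U_1$, the left side dominates $\mathsf E\,\mathsf{Var}(X|U_1)$. □

**PROOF OF THEOREM 2.** Work on the event of Lemma 3, and let $\delta_{ij}=\delta(X_iX_j)+\delta(X_i)+\delta(X_j)$. For large $C_0$ we have $\|\widehat\sigma_{ij}-\sigma^\star_{ij}\|_\infty\le\rho_{ij}\lesssim\delta_{ij}^{2/5}$. Soft thresholding then gives, for all $u$,

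$$|\widetilde\sigma_{ij}(u)-\sigma^\star_{ij}(u)|\lesssim\min\{|\sigma^\star_{ij}(u)|,\delta_{ij}^{2/5}\}. \tag{A.5}$$

For any $t>0$, Assumption 2(iii) implies

$$\sum_j\min\{|\sigma_{ij}^\star(u)|,t\}\le c_dt^{1-q}. \tag{A.6}$$

Since $\delta_{ij}\le3\epsilon$, bounding the operator norm by the largest row sum proves the first rate in $\overline\tau$.

For the second rate, take $k_0=1$ in Proposition 1. Define $H$ by $H^{5-5q/6}=(\ell\epsilon)^2$, and put $J=\lceil H^{-q/6}\rceil$.

*Step 1: a bound for $S(Y)$.* For $k\ne1$, the operator $T_kg=\mathsf E[g(U_1)|U_k]$ has a bounded kernel. Its Hilbert–Schmidt norm is thus bounded, and its $(J+1)$-th singular value is $O(J^{-1/2})$. Let $\mathcal E_k$ be spanned by its first $J$ left singular functions and by the images of the functions that are affine on each of $J$ equal cells. Then $\dim\mathcal E_k\le3J$. Every $g_1$ is within $O(J^{-2})$ of such a piecewise affine function, so $T_kg_1$ is within $O(J^{-5/2})$ of $\mathcal E_k$.

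For $e$ in an orthonormal basis of $\mathcal E_k$, put $\tilde e=e(U_k)-\mathsf E[e(U_k)|U_1]$. Define

$$\Psi(Y)^2=\sum_{k\ne1}\sum_e\{\mathsf E(Y\tilde e)\}^2,\qquad D(Y)=\sum_{l\ne1}\|a_lg_l\|_2.$$

The seminorm $\Psi$ vanishes on functions of $U_1$. Since $\mathsf E(e\,T_kg_1)=\mathsf E(eg_k)-\mathsf E(Y\tilde e)$, we obtain

$$\|T_kg_1\|_2\le\|g_k\|_2+\Psi(Y)+O(J^{-5/2}).$$

The definition of $R$ gives $\|\mathsf E(R|U_1)\|_2\le(1+M)\|g_1\|_2+D(Y)$. For $k\ne1$ it gives $\|\mathsf E(R|U_k)\|_2\le\|g_k\|_2+M\|T_kg_1\|_2+D(Y)$. As $\|\Pi_kR\|_2\le\|\mathsf E(R|U_k)\|_2$ and $\ell\ge1+M$,

$$S(Y)\lesssim\epsilon^{1/4}+J^{-5/2}+D(Y)+\Psi(Y). \tag{A.7}$$

*Step 2: summing along a row.* Let $\nu=\mathsf E(X|U_1)$, $\zeta=X-\nu$ and $W_i=(X_i+\nu_i)/2$. Then $X_iX_j=\nu_i\nu_j+\zeta_jW_i+\zeta_iW_j$, so

$$\Psi(X_iX_j)\le\Psi(\zeta_jW_i)+\Psi(\zeta_iW_j),\qquad \Psi(X_j)=\Psi(\zeta_j).$$

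By Proposition 1, $|\mathsf E(\zeta W)|^2\lesssim c_d\mathsf EW^2$ for every square integrable $W$. Assumption 2(i) bounds $\mathsf E(W_i^2|U_k)$ for every $k$, so $\mathsf E(W_i^2\tilde e^2)\lesssim1$. Taking $W=\tilde e$ and $W=W_i\tilde e$ yields

$$\sum_j\{\Psi(X_j)^2+\Psi(\zeta_jW_i)^2\}\lesssim Jc_d.$$

The $l$-th additive component of $(X_iX_j)^\star$ is $\mathsf C_l(\sigma_{ij}^\star+X_i^\star X_j^\star)$. The operator $\mathsf C_l$ is bounded on $L_2$ by Assumption 1(iii). The product $X_i^\star X_j^\star$ differs from a function free of $u_l$ by $O(|a_{i,l}g_{i,l}|+|a_{j,l}g_{j,l}|)$. Therefore

$$D(X_iX_j)\lesssim\|\sigma^\star_{ij}\|_2+D(X_i)+D(X_j).$$

Put $\beta_{ij}=\|\sigma_{ij}^\star\|_2+D(X_j)+\Psi(X_j)+\Psi(\zeta_jW_i)$. The preceding bounds, (3.3), (A.7) and Assumption 2(iii) give

$$\max_i\sum_j\beta_{ij}^2\lesssim Jc_d,\qquad \delta_{ij}\lesssim\ell\epsilon\,(\epsilon^{1/4}+J^{-5/2}+\beta_{ij}+\beta_{ji}).$$

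Our choices imply $(\ell\epsilon J^{-5/2})^{2/5}\le H$ and $(\ell\epsilon^{5/4})^{2/5}\le(\ell\epsilon)^{1/2}\le H$. With $t_{ij}=(\ell\epsilon\beta_{ij})^{2/5}$, we conclude that

$$\delta_{ij}^{2/5}\lesssim H+t_{ij}+t_{ji},\qquad\max_i\sum_jt_{ij}^5\lesssim c_dH^{5-q}. \tag{A.8}$$

*Step 3: the operator norm.* Fix $u$. For $m\ge0$, let $\mathbf N_m$ have entries $\min\{|\sigma_{ij}^\star(u)|,t_{ij}\}\,I(2^mH<t_{ij}\le2^{m+1}H)$. Its row sums are $O(c_dH^{1-q}2^{-4m})$ by (A.8). Its column sums are $O(c_dH^{1-q}2^{m(1-q)})$ by (A.6). The operator norm is at most the geometric mean of the largest row and column sums, so

$$\|\mathbf N_m\|_O\lesssim c_dH^{1-q}2^{-3m/2}.$$

By (A.5) and (A.8), the absolute errors are bounded entrywise by a constant multiple of

$$\big[\min\{|\sigma^\star_{ij}(u)|,H\}\big]_{d\times d}+\sum_{m\ge0}(\mathbf N_m+\mathbf N_m^\intercal).$$

This nonnegative matrix has norm $O(c_dH^{1-q})=O(c_d(\ell\epsilon)^{2\gamma})$, uniformly in $u$, which proves (3.2).

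On $\mathcal P_+$, if $c_d\overline\tau\to0$, Weyl's inequality gives $\widetilde{\mathbf\Sigma}(u)\succeq\mathbf I/(2M)$. The result for the inverse follows from $\widetilde{\mathbf\Sigma}^{-1}-\mathbf\Sigma^{\star-1}=\widetilde{\mathbf\Sigma}^{-1}(\mathbf\Sigma^\star-\widetilde{\mathbf\Sigma})\mathbf\Sigma^{\star-1}$. □

## Appendix B: Proofs of the technical lemmas

Under the density of Section 4.1, the conditional density of either of $U_1,U_2$ given the other is $f$. The $\phi_s$ are orthonormal, odd about $1/2$, and have period $1/3$. Consequently,

$$\begin{aligned}&\mathsf E[\phi_s(U_1)|U_2]=\kappa\varsigma_s\phi_s(U_2),\\&\mathsf E[v(U_1)|U_2]=\textstyle\int_0^1v\quad\text{if $v$ is even about }1/2,\\&\mathsf E[\chi(U_1)v|U_2]=\mathsf E[v|U_2],\quad\mathsf E[\chi(U_1)^2v|U_2]=\tfrac32\mathsf E[v|U_2]\quad\text{if $v(u)$ has period $1/3$ in }u_1.\end{aligned} \tag{B.1}$$

The first two identities also hold with $U_1$ and $U_2$ interchanged. The last line holds because averaging $\chi$ and $\chi^2$ over shifts by $1/3$ gives $1$ and $3/2$.

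**PROOF OF LEMMA 1.** The function $B$ is even about $1/2$ and has integral zero. By (B.1), $\mathsf E(V_{s,\theta}|U_1)=r_\theta\phi_s(U_1)$ and $\mathsf E(V_{s,\theta}|U_2)=G_{s,\theta}(U_2)$. Hence $\mathsf EY=\mu$ and

$$g_1=\chi(\mu+r_\theta\phi_s)-\mu,\qquad g_2=G_{s,\theta},\qquad g_k=0\quad(k\ge3). \tag{B.2}$$

Also $\mathsf E[g_1(U_1)|U_2]=\kappa r_\theta\varsigma_s\phi_s(U_2)$. Thus $\omega_{12}=\theta\kappa r_\theta z$ and $\omega_{22}=w+\theta z^2$.

For $\theta=0$ we have $\omega_{12}=0$, and $(1,1)$ solves (2.1). For $\theta=1$, equation (4.1) gives

$$\omega_{22}=(1-\kappa^2)\kappa rz+\kappa^2z^2=\omega_{12},$$

so $(1,0)$ solves (2.1). The sign of $B$ was not used. □

**PROOF OF LEMMA 2.** Write $V=F(u_1)-\bar F(u_2)+G(u_2)$, where $F_j=r\phi_{s(j)}$, $\bar F=\mathsf E(F|U_2)$ and $G_j=G_{s(j),\theta_j}$. Orthonormality and (4.2) give

$$\|\mathsf E(\bar F\bar F^\intercal)\|_O=\kappa^2r^2K/J=1/64,\qquad\sup|G|^2\lesssim KH^2\to0.$$

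Let $Q=G-\bar F$. As $f\le2$,

$$\mathsf{Var}(V|U_1)=\mathsf{Var}(Q|U_1)\preceq2\,\mathsf E(QQ^\intercal)\preceq\{1/32+o(1)\}\mathbf I. \tag{B.3}$$

The entries of $FF^\intercal$ are even about $1/2$, so $\mathsf E(VV^\intercal|U_2)=\mathsf E(FF^\intercal)-\bar F\bar F^\intercal+GG^\intercal$. Hence

$$\mathsf E(VV^\intercal)-\mathsf E(VV^\intercal|U_2)=\bar F\bar F^\intercal-\mathsf E(\bar F\bar F^\intercal)-GG^\intercal+\mathsf E(GG^\intercal)\succeq-\{1/64+o(1)\}\mathbf I. \tag{B.4}$$

It follows that $\mathbf\Lambda\succeq\frac34\mathbf I$ and $\mathbf\Lambda/f\succeq\frac38\mathbf I$. The off-diagonal block of $\mathbf\Gamma_\theta$ has norm at most $2KH\to0$. Thus $\mathbf\Gamma_\theta\succeq\mathbf I/4$.

Use primes for quantities under $\theta'$, and let $\Delta=G-G'$, so that $|\Delta|^2\le2Kz^2$. We have

$$\mathsf{Var}(Q|U_1)-\mathsf{Var}(Q'|U_1)=\mathsf{Cov}(\Delta,Q|U_1)+\mathsf{Cov}(Q',\Delta|U_1).$$

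By the Cauchy–Schwarz inequality and (B.3),

$$\|\mathsf{Cov}(\Delta,Q|U_1)\|_F^2\le\|\mathsf{Var}(Q|U_1)\|_O\,\mathsf E(|\Delta|^2|U_1)\lesssim Kz^2,$$

and likewise for the other term. In (B.4) only $G$ depends on $\theta$, and $\|GG^\intercal-G'G'^\intercal\|_F\le|\Delta|(|G|+|G'|)$. Since $f\ge1/4$, the Frobenius bound follows.

It remains to compute the approximations. Let $i,j\le K$.

(a) We have $Z_i^\star=1$, and Lemma 1 gives $Z_{K+j}^\star=x_j+y_j$.

(b) The regression $\mathsf E(Z_iZ_j|U)=1+\chi(U_1)I(i=j)$ is an even function of $U_1$ about $1/2$. So $g_2=0$, and the regression is its own approximation.

(c) We have $\mathsf E(Z_iZ_{K+j}|U)=\chi(V_j-2B)$. This is the function in Lemma 1 with $-B$ in place of $B$, so its approximation is $x_j-y_j$.

(d) The last $K$ coordinates have conditional second moment matrix $\chi\mathbf\Lambda/f+\chi^2VV^\intercal$. Its expectation given $U_1$ is

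$$\chi\int_0^1\mathbf\Lambda\,du_2+\chi^2\mathsf E(VV^\intercal|U_1)=\chi\mathbf I+xx^\intercal.$$

By (B.1), its expectation given $U_2$ is $\int_0^1\chi\mathbf\Lambda\,du_1+\frac32\mathsf E(VV^\intercal|U_2)$, which is constant by the definition of $\mathbf\Lambda$. So $g_2=0$, and the approximation is $\chi\mathbf I+xx^\intercal$.

Substitution in (1.1) gives (A.2), and every weight is $0$ or $1$. The marginal regressions are sums of at most two terms among bounded constants, $\chi$, $x_j$, $x_ix_j$, $\pm B$ and $\pm z\phi_s$. Their first two derivatives are bounded because $z\le r\le J^{-2}$. □

**PROOF OF LEMMA 3.** Put $\eta=\ell\epsilon^{2/3}$. Assumption 3 gives $n^{-1/2}\le\epsilon\le n^{-2/5}$ and $\log d\le\epsilon^{-1/2}$. In particular, every fixed power of $\ell$ is negligible against every positive power of $\epsilon^{-1}$, and

$$h^2\le\eta^2\le\epsilon^{5/4}\le\delta(Y)\le\epsilon.$$

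*Step 1: concentration.* Let $\xi$ and $v$ be non-random functions of $(U,X)$, with $\mathsf E\exp(|\xi|/C_1)\le C_1$ and $|v|\le C_1$. We claim that, with probability at least $1-d^{-5}$,

$$|(\mathsf E_n-\mathsf E)(\xi v)|\lesssim\epsilon\min\{1,\ \ell(\|v\|_2+\epsilon^{1/3})\}. \tag{B.5}$$

Theorem 2 of Merlevède, Peligrad and Rio (2009) states that a centred stationary sequence bounded by $T$, with $\alpha_j\le e^{-j/M}$, satisfies

$$\mathsf P\Big(\Big|\sum_{t\le n}W_t\Big|\ge x\Big)\le2\exp\Big\{-\frac{cx^2}{n\sigma^2+T^2+xT\log^2n}\Big\}.$$

Here $\sigma^2=\mathsf{Var}(W_1)+2\sum_{j\ge1}|\mathsf{Cov}(W_1,W_{1+j})|$, and $c$ depends only on $M$.

Apply this to the centred version of $W=\xi vI(|\xi|\le C_2\log d)$ with $C_2$ large. As $n\le d^4$, truncation changes the sample with probability at most $d^{-6}$, and changes the mean by at most $n^{-1}$. Let $\bar v=\|v\|_2+\epsilon^{1/3}$. Splitting at $|\xi|=C_2\log n$ gives $\mathsf EW^2\lesssim\bar v^2\log^2n$. Davydov's (1968) inequality bounds the lag-$j$ covariance by a constant times $\alpha_j^{1/2}(\mathsf EW^4)^{1/2}\lesssim e^{-j/(2M)}$.

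The second bound alone gives $\sigma^2\lesssim1$. Using the first for $j\le2M\log n$ also gives $\sigma^2\lesssim\bar v^2\log^3n$. With probability at least $1-d^{-6}$, the deviation is therefore $O(\sigma\epsilon+\ell\epsilon^2\log d)=O(\sigma\epsilon+\ell\epsilon^{3/2})$. This proves (B.5).

We use (B.5) for $O(d^2/h)=O(d^4)$ pairs $(\xi,v)$, and work on the event that it holds for all of them.

*Step 2: the first stage.* On a cell with centre $x_0$, use the basis $1$, $(x-x_0)/h$. Its population Gram matrix, divided by $h$, has eigenvalues bounded above and below. Thus $\Pi_k$ is bounded in the supremum norm on functions of $u_k$. Consequently

$$\|\Pi_kR\|_\infty\lesssim1,\qquad\|\Pi_kY-\mathsf EY-g_k\|_\infty\lesssim h^2.$$

The basis functions and their products have $L_2$ norm $O(\epsilon^{1/3})$. By (B.5), the empirical Gram matrices, and the empirical moments of $Y$ and $R$ against the basis, have errors $O(\eta)$ after division by $h$. Hence

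$$\|\widehat\Pi_kY-\Pi_kY\|_\infty+\|\widehat\Pi_kR-\Pi_kR\|_\infty+\|\widehat g_k-g_k\|_\infty\lesssim\eta. \tag{B.6}$$

Moreover, $\|v\|_n=\{1+O(\eta)\}\|v\|_2$ uniformly over the range of $\Pi_k$.

*Step 3: the score at the true weights.* Let $\pi=\Pi_kY-\mathsf EY$, $\xi=Y-\Pi_kY$ and $\delta=\delta(Y)$. Then

$$\mathsf E_n(\widehat g_kR)=\mathsf E_n(\pi R)+\mathsf E_n(R\,\widehat\Pi_k\xi)+O(\epsilon^2).$$

Since $\mathsf E(g_kR)=0$, we have $\mathsf E(\pi R)=O(h^2)$. As $\|\pi\|_2\le\|g_k\|_2$, (B.5) gives $|\mathsf E_n(\pi R)|\lesssim\eta\|g_k\|_2+\eta^2$.

The projection $\widehat\Pi_k$ is self-adjoint for the empirical inner product. By (B.6),

$$\mathsf E_n(R\,\widehat\Pi_k\xi)=\mathsf E_n(\widehat\Pi_kR\cdot\widehat\Pi_k\xi)=\mathsf E_n(\Pi_kR\cdot\widehat\Pi_k\xi)+O(\eta^2)=\mathsf E_n(\xi\,\Pi_kR)+O(\eta^2).$$

Now $\mathsf E(\xi\,\Pi_kR)=0$ and $\|\Pi_kR\|_2+\epsilon^{1/3}\le S(Y)+\ell\|g_k\|_2$. Applying (B.5) once more, and using $\epsilon\ell^2\le\eta$, we obtain

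$$|\mathsf E_n(\widehat g_kR)|\lesssim\delta+\eta\|g_k\|_2. \tag{B.7}$$

*Step 4: the second stage.* Put $\Delta_k=\widehat a_k-a_k$, so that $|\Delta_k|\le2M$. Let

$$A=\sum_k\Delta_kg_k,\qquad\widehat A=\sum_k\Delta_k\widehat g_k,\qquad L^2=\sum_k\Delta_k^2\|g_k\|_2^2.$$

The true weights are feasible, so optimality of $\widehat a$ gives $\mathsf E_n(\widehat A\widehat R)\ge0$. By (B.6), $\widehat R=R-\widehat A+O(\eta)$ uniformly. Together with (B.7), this yields

$$\|\widehat A\|_n^2\le\mathsf E_n(\widehat AR)+O(\eta)\|\widehat A\|_n\lesssim\delta+\eta L+\eta\|\widehat A\|_n.$$

Since $\|\widehat A-A\|_\infty\lesssim\eta$, it follows that $\|A\|_n^2\lesssim\delta+\eta L$.

Next, $\|g_kg_l\|_2\lesssim\|g_k\|_2$, so (B.5) gives $\big|\|A\|_n^2-\|A\|_2^2\big|\lesssim\eta L+\eta^2$. The first inequality in (A.1) now shows that $L^2\lesssim\delta+\eta L$, and hence $L^2\lesssim\delta$. The second inequality in (A.1), applied to $\Delta_kg_k$, gives

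$$\|\widehat Y-Y^\star\|_\infty\lesssim L^{4/5}+\eta\lesssim\delta^{2/5}.$$

Finally, $\|\widehat R-R\|_n\lesssim\sqrt\delta\le\sqrt\epsilon$. By Step 2,

$$|\widehat S(Y)-S(Y)|\lesssim\sqrt\epsilon+\ell\eta=o(\epsilon^{1/4}).$$

As $S(Y)\ge\epsilon^{1/4}$, the bounds on $\widehat\delta(Y)$ follow. □
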